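# Deadlines Can Remove the Price of Truthfulness in Budget Feasible Multi-Armed Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requester with budget $B$ buys tasks from $K$ workers whose costs are private and whose qualities are unknown. A worker who takes a task is unavailable for $\tau$ time steps. Biswas, Jain, Mandal and Narahari gave a deterministic truthful mechanism with regret $\tilde O(B^{2/3}K^{1/3})$ for this problem, and argued that it is optimal by considering the case without deadlines. We ask whether the exponent $2/3$ persists when deadlines actually force the requester to employ several workers. It does not. For every $\tau\ge2$, we give a deterministic, budget feasible, individually rational mechanism with regret $\tilde O(\sqrt{\tau KB}+\tau^3K)$. It is truthful in each round of $\tau$ steps, for every success realization. For fixed $\tau$ and $K\ge2\tau+2$, this rate is optimal up to logarithmic factors, even when costs are public. The construction also gives a deterministic dominant strategy pay-per-click auction with revenue regret $\tilde O(\sqrt T)$ for two or more identical slots, in contrast with the $\Omega(T^{2/3})$ bound of Devanur and Kakade for one slot.

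**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]; I.2.6 [Learning]

**Keywords:** Bandit Mechanisms; Budget Feasibility; Deadlines; Price of Truthfulness

## 1. INTRODUCTION

A requester on a crowdsourcing platform must learn which workers are reliable and must also induce them to reveal their costs. These goals interfere. A truthful mechanism pays a worker the highest bid at which he would still have been hired. That bid depends on the quality of the runner-up, whom the requester would rather not employ. This conflict underlies the regret exponent $2/3$ of deterministic truthful multi-armed bandit (MAB) mechanisms.

Biswas et al. [4] add a deadline $\tau$, during which a hired worker cannot take another task. They treat it as an extra difficulty, and derive their lower bound for $\tau=0$ only. But a deadline also changes the market. When $\tau\ge2$, at least two workers are employed at any time, so if one raises his bid, another remains as a reference point. We show that this suffices for square-root regret, without randomization or approximate incentives.

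### 1.1 Our Contributions

- For every $\tau\ge2$, we give a deterministic mechanism that posts a task at every step, is truthful in every round of $\tau$ steps, and has regret $\tilde O(\sqrt{\tau KB}+\tau^3K)$ against the benchmark of [4] (Theorems 3 and 4). No gap between workers and no lower bound on qualities is assumed.
- We give a lower bound of $\Omega(\sqrt{KB/\tau})$ for $K\ge2\tau+2$ (Theorem 7).
- If steps may be left empty, we obtain regret $\tilde O(\sqrt{KB})$ with truthfulness both at each single step and in total utility (Theorem 8).
- For pay-per-click auctions with at least two identical slots and fixed values in a bounded positive range, we obtain revenue regret $\tilde O(\sqrt T)$, with truthfulness in total utility for every click realization (Theorem 9).

## 2. RELATED WORK

For one advertising slot, Babaioff, Sharma and Slivkins [3] and Devanur and Kakade [6] prove $\Omega(T^{2/3})$ lower bounds for deterministic truthful mechanisms, for welfare and revenue respectively. In [3] it is suggested that the negative results should extend to several slots. Das Sarma et al. [5], like [4], carry the lower bound over by viewing one slot as a special case. That argument says nothing about a given number of slots above one. Gatti et al. [9] obtain revenue regret $\tilde O(T^{2/3})$ for several slots, in more general click models and with changing bids. Our results concern one-time bids and payment benchmarks, and make no claim about welfare.

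The better rates that we know of weaken truthfulness or assume a gap. Babaioff, Kleinberg and Slivkins [2] obtain square-root welfare regret with a randomized mechanism that is truthful in expectation. Feng et al. [8] obtain square-root revenue regret for bidders who ignore the effect of their bids on later rounds, and negative regret for non-myopic bidders under a constant gap.

We borrow critical payments from Myerson [11] and successive elimination from Even-Dar et al. [7]. Forcing successive estimates to be consistent is similar to the nested intervals in [2]. The bias from selecting the best of several noisy estimates is studied by Xu et al. [12]. Allocating inefficiently on purpose to improve payments appears, for a different problem, in Guo and Conitzer [10].

## 3. THE MODEL

There are $K>\tau\ge2$ workers. Worker $i$ has an unknown quality $q_i\in[0,1]$ and a private cost $c_i\in[\underline c,1]$, where $\underline c>0$ and money is scaled so that the largest allowed bid is $1$. He submits one bid $\hat c_i\in[\underline c,1]$ at the start. The requester posts one task per step until she stops. Constants in $O(\cdot)$ depend only on $\underline c$, and $B\ge3$.

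We group the steps into *rounds* of length $\tau$. The tasks of a round go to $\tau$ distinct workers, its *crew*. Any sequence of crews can be scheduled: continuing workers keep their positions in the round, and newcomers take the vacated positions. The outcomes of round $t$ are known by the end of round $t+1$.

A *success realization* is an array $(s_{i,t})$, where $s_{i,t}$ indicates whether $i$ would succeed in round $t$. Its entries are independent with means $q_i$, and only those of hired workers are observed. A worker hired at price $p$ has utility $p-c_i$ in that round.

**Definition 1 (Truthful).** *A mechanism is truthful if, for every realization and all bids of the others, no misreport raises a worker's utility in any round that takes place under both his true and his false bid.*

The misreport is made at the start, so all its effects on learning are included. The comparison at common times follows [4, Definitions 1 and 5], except that we compare rounds rather than single steps. Section 4.6 treats single steps and total utility.

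**Definition 2 (Individually Rational, Budget Feasible).** *A mechanism is individually rational if each hired worker is paid at least his bid. It is budget feasible if its total payment is at most $B$ in every realization.*

For a vector $x$, we write $x_{(k)}$ for its $k$-th smallest entry. All ties are broken by worker index.

## 4. A MECHANISM WITH SQUARE-ROOT REGRET

### 4.1 The Benchmark

Let $v$ be the $(\tau+1)$-th largest ratio $q_i/c_i$. Hiring the best $\tau$ workers at the critical prices $q_i/v$ yields $v$ successes per unit of money. As in [4, Equation (8)], the regret under truthful bidding is

$$R=vB-\mathbb E\sum_t\ \sum_{i\in\mathrm{crew}(t)}q_i .$$

### 4.2 Proposed Mechanism

We rank workers by the logarithm of their cost per success, and measure distances from the worker of rank $\tau-1$. A single higher bid moves this reference point no further than the worker of rank $\tau$. Thus a distant loser stays distant in every counterfactual needed to compute payments.

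Workers at distance $d$ are compared with accuracy $\sqrt{\varepsilon d}$. This needs about $1/(\varepsilon d)$ samples, each costing $O(d)$ regret. The resulting price errors are much larger than $\varepsilon$, but they cancel in expectation unless two workers are nearly tied for the last seat. In that case the requester overpays by about $\sqrt{\varepsilon d}$.

We recover this loss by occasionally letting both tied workers displace a better one. The threat lowers the better worker's price by about $d$, and raises other prices by about $\sqrt{\varepsilon d}$. Used in a fraction $\sqrt{\varepsilon/d}$ of the rounds, it repays the loss at ties and costs only about $\varepsilon$ elsewhere.

**Scales.** For an integer $H\ge1$ chosen below, and $0\le k\le H$, put

$$\lambda_0=\frac{\underline c^2}{16},\qquad \Lambda=\frac{10^4\tau}{\lambda_0},\qquad \varepsilon=\frac{4^{-H}}{\Lambda^2},\qquad d_k=4^{-k},\qquad \delta_k=\sqrt{\varepsilon d_k}.$$

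Let $\omega(y)=\sqrt{\varepsilon\min(y,1)}$ for $y\ge0$. This function is subadditive, and

$$\delta_0^2=\varepsilon\le\delta_k=2^{k-H}d_k/\Lambda,\qquad \omega(2\delta_k)\le2\delta_k. \tag{1}$$

A *table* $(A_{i,k})$ holds a level-$k$ estimate of each worker's log-quality. All our tables satisfy $|A_{i,k}-A_{i,k-1}|\le3\delta_k$, and hence

$$|A_{i,k}-A_{i,h}|\le3(\delta_k-\delta_h)\qquad(k\le h). \tag{2}$$

**One round.** The hiring rule has four parameters: a level $h$, a worker $j$, a sign $\sigma=\pm1$, and a set $V$ of workers who may be displaced.

> **ALGORITHM 1:** $\mathrm{Hire}(h,j,\sigma,V)$
>
> **Input:** A table $A$ and log-bids $b\in\mathbb R^K$.
>
> 1. Set $z_i=b_i-A_{i,h}$ and $\rho=z_{(\tau-1)}$.
> 2. Let $\beta_i$ interpolate linearly between the values
> $$\beta_i(d_k)=A_{i,k}-A_{i,h}+6\sigma(\delta_k-\delta_h)\mathbf 1[i=j],\qquad 0\le k\le h,$$
> and be constant on $(-\infty,d_h]$ and on $[1,\infty)$. Set $\varphi_i(y)=y+\beta_i(y)$.
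> 3. The *score* of $i$ is $\varphi_i^{-1}(z_i-\rho)$. The *base crew* consists of the $\tau$ workers with lowest scores.
> 4. Let $W$ be the first $\tau$ workers in increasing order of $z$, and $r$ the next one. A *swap* occurs if $r\notin V$, some $m\in W\setminus V$ has $z_m\ge z_r-100\delta_h$, and some $f\in W\cap V$ has $z_f\ge z_r-d_h$.
> 5. If a swap occurs, hire $W$ with the last member of $W\cap V$ replaced by $r$. Otherwise hire the base crew.

On $[d_{k+1},d_k]$, the slope of $\beta_i$ is at most $6\sqrt{\varepsilon/d_k}\le1/2$ in absolute value. So $\varphi_i$ is an increasing bijection, and for $y,y'\ge0$,

$$|\beta_i(y)-\beta_i(y')|\le12|\omega(y)-\omega(y')|,\qquad |\beta_i(y)|\le12\omega(y). \tag{3}$$

Moreover, $\varphi_i$ is the identity on $(-\infty,d_h]$. This gives the following facts.

**(F)** The base crew contains the first $\tau-1$ workers in $z$-order. It equals $W$ if $z_{(\tau)}\le\rho+d_h$. If a swap occurs, two members of $W$ lie within $d_h$ of $z_r$, so $z_r\le\rho+d_h$ and the base crew is $W$.

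Let $\pi_i$ be the supremum of the values $b_i$ at which $i$ is hired.

**Blocks.** Fix a list $\mathcal F$ of $M=\lceil400\ln K\rceil$ sets of workers such that, for all distinct $f,m,r$, at least $M/16$ of the sets contain $f$ but neither $m$ nor $r$. Such a list exists: by Hoeffding's inequality, uniformly random sets fail with probability at most $K^3e^{-M/128}<1$.

An *$(\ell,j)$-block* consists of $2^h$ rounds of $\mathrm{Hire}(h,j,\sigma,V)$ for each $h\le\ell$, each sign $\sigma$ and each $V\in\mathcal F$, in a fixed order. Its *test rounds* are those with $h=\ell$, $\sigma=+1$ and $j\notin V$. They form at least $1/64$ of the block.

**The mechanism.** Let $C$ be a sufficiently large constant. If $B<CK\ln^2B$, we hire nobody, which already meets our regret bounds. Otherwise we run Algorithm 2. A *flat round* hires a predetermined crew at price $1$ each. A fixed collection of $\lceil K/\tau\rceil$ crews covers all workers.

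> **ALGORITHM 2:** Budgeted MAB mechanism for $\tau\ge2$
>
> 1. *Pilot.* Sample each worker $\lceil\sqrt{B/K}\ln B\rceil$ times in flat rounds. Let $\hat Q$ be the $(\tau+1)$-th largest empirical quality, and set $\kappa=\underline c\hat Q/8$.
> 2. Let $H\ge1$ be the largest integer with $C\tau^3K16^H\ln B\le\kappa B$. If there is none, stop. Set $n_k=\lceil40\ln B/(\kappa\delta_k^2)\rceil$.
> 3. Sample each worker $n_0$ more times in flat rounds. These are his *level-$0$ rounds*.
> 4. *Stages $\ell=0,\dots,H-1$.* For each $j$, run the fewest $(\ell,j)$-blocks that contain at least $n_{\ell+1}$ test rounds. The first $n_{\ell+1}$ of these are $j$'s *level-$(\ell+1)$ rounds*. Use $b_i=\ln\hat c_i-\eta_i$, with the *shift* $\eta_i=5d_\ell\mathbf 1[i=j]$.
> 5. *Stage $H$.* Repeat $(H,1)$-blocks with $\eta=0$. Stop before any round at which less than $\tau$ money remains.
>
> In Steps 4 and 5, pay each hired worker $p_i=\min(1,e^{\pi_i+\eta_i})$. After Step 1, Step 3 and each stage of Step 4, insert one flat round to await outcomes.

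It remains to specify the table. Let $\hat q_{i,k}$ be the mean of $s_{i,t}$ over $i$'s level-$k$ rounds, whether or not he was hired in them. In the *full table*, $A_{i,0}=\ln\max(\hat q_{i,0},\kappa)$, and $A_{i,k}$ is the point of $[A_{i,k-1}-3\delta_k,\,A_{i,k-1}+3\delta_k]$ nearest to $\ln\max(\hat q_{i,k},\kappa)$.

The full table depends only on the realization, but it is not entirely observed. The mechanism uses the *working table*. If $k$ is the first level at which $i$ missed one of his rounds, the working table replaces his entries at levels $k$ and above by $A_{i,k-1}$.

### 4.3 Properties of the Proposed Mechanism

Fix a worker $i$ and order the other workers by $z$. Let $\rho_i$ and $\mu_i$ be their $(\tau-1)$-th and $\tau$-th values, and let $O_i$ be the set of those ranked $\tau$ or later.

**Lemma 1.** *For a fixed table, Algorithm 1 is monotone: a hired worker stays hired when he lowers his bid. The threshold $\theta_i=\pi_i-A_{i,h}$ satisfies, for every $r\in O_i$,*

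$$\mu_i-24\delta_0-d_h\ \le\ \theta_i\ \le\ z_r+\beta_i(z_r-\rho_i)-\beta_r(z_r-\rho_i)+400\delta_h .$$

**Proof:** If $i$ is among the first $\tau-1$ workers, he is in the base crew. Otherwise $\rho=\rho_i$, and he is in the base crew exactly when his score beats all scores in $O_i$. Membership in the base crew is therefore monotone, with threshold

$$\zeta_i=\rho_i+\min_{r\in O_i}\varphi_i(y_r)=\min_{r\in O_i}\big[z_r+\beta_i(y_r)-\beta_r(y_r)\big],\qquad y_r=\varphi_r^{-1}(z_r-\rho_i)\ge0.$$

A worker $i\notin V$ is never swapped out. Suppose he is swapped in and then lowers his bid. While he has rank $\tau+1$, the swap persists. Once he enters $W$, he is in the base crew by (F).

A worker $i\in V$ is never swapped in. Suppose he is swapped out and then raises his bid. While he precedes $r$, he is still swapped out. Once he follows $r$, worker $r$ has rank $\tau$ and $z_r\le z_m+d_h\le\rho+d_h$. By (F), $i$ is then outside the base crew. This proves monotonicity.

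If a swap involves $i$ at some bid, then $\mu_i\le\rho_i+d_h$, so $\zeta_i=\mu_i$. At that bid, $z_i\in[\mu_i-d_h,\mu_i+100\delta_h]$. Hence in all cases

$$\zeta_i-d_h\le\theta_i\le\zeta_i+100\delta_h .$$

The lower bound now follows from (3). For the upper bound, put $\Delta=z_r-\rho_i$. Then $|y_r-\Delta|=|\beta_r(y_r)|\le12\sqrt{\varepsilon y_r}$, so $|\sqrt{y_r}-\sqrt\Delta|\le12\sqrt\varepsilon$. By (3), replacing $y_r$ with $\Delta$ changes each of $\beta_i$ and $\beta_r$ by at most $144\varepsilon\le144\delta_h$. ■

The next lemma shows that the unobserved entries never matter, however misleading the outcomes are.

**Lemma 2.** *For all bids and every realization, the working table and the full table give the same crew and the same payments in every round.*

**Proof:** Using the full table, define

$$w_i=\ln\hat c_i-A_{i,H},\qquad S_k=\{i:w_i\le w_{(\tau)}+16d_k\}.$$

We prove the lemma by induction on the stage, together with the claim that every member of $S_k$ is hired in all his level-$k$ rounds. The claim is clear for $k=0$.

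Assume the claim for $k\le\ell$, and consider a round of level $h$ in stage $\ell$. Put $\bar z=w_{(\tau)}+3\delta_h$. The $\tau$ workers with smallest $w$ have missed no level, and by (2) they have $z\le\bar z$.

Call $i$ *incomplete* if he first missed some level $k\le h$. Then $i\notin S_k$, so under either table

$$z_i>w_{(\tau)}+16d_k-5d_\ell-6\delta_k\ge\bar z+8d_k .$$

Now raise any one bid by any nonnegative amount. At least $\tau-1$ workers still have $z\le\bar z$. So $\rho\le\bar z$, and $\rho$ is the same under both tables.

For incomplete $i$, we have $z_i-\rho>8d_k$ and $\varphi_i(d_{k-1})\le6d_k$. His score is therefore the solution $y>d_{k-1}$ of

$$y+\beta_i(y)+A_{i,h}=b_i-\rho .$$

On that range, the left side involves only entries of level below $k$. Hence all scores agree under the two tables. By (F), a swap involves only workers with $z\le\rho+d_h$, and none of them is incomplete. So the crews agree, both at the actual bids and after any one bid is raised. These crews determine the thresholds of the hired workers, so the payments agree too.

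Finally, let $\ell<H$ and $j\in S_{\ell+1}$, and consider one of $j$'s test rounds under the full table. The shift gives

$$z_j\le w_{(\tau)}-d_\ell+3\delta_\ell<w_{(\tau)}-3\delta_\ell .$$

Thus $z_j<z_i$ for all but at most $\tau-1$ other workers $i$. Since $\sigma=+1$, (2) gives $\varphi_j\ge\varphi_i$ everywhere, so $j$ has a lower score than each such $i$. He is in the base crew, and he is hired because $j\notin V$. ■

**Theorem 3.** *Algorithm 2 is deterministic, truthful, individually rational and budget feasible.*

**Proof:** The pilot uses at most $B/4$ tasks. A block of stage $\ell$ has $O(M2^\ell)$ rounds, so stage $\ell<H$ has $O(Kn_{\ell+1})$ rounds. The other rounds before stage $H$ therefore use

$$O(\tau Kn_H)=O(\tau^3K16^H\ln B/\kappa)$$

tasks, which is at most $B/4$ for large $C$. Prices are at most $1$, so these stages always finish. The stopping rule then gives budget feasibility.

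The parameters of each round and the full table do not depend on the bids. By Lemmas 1 and 2, in each non-flat round a worker faces a threshold that does not depend on his own bid. He is hired if he bids below it and not hired if he bids above it. If hired, he is paid the threshold, capped at the largest allowed bid. This is truthful and individually rational, as are flat rounds. ■

### 4.4 Upper Bound Analysis

**Theorem 4.** *The regret of Algorithm 2 is $O\big(\sqrt{\tau KB}\,\ln^{3/2}B+\tau^3K\ln B\big)$.*

We begin with two deterministic lemmas. Fix log-bids $b$ and numbers $a_i$, and suppose that the table is *accurate*: $|A_{i,k}-a_i|\le\delta_k$ for all $i,k$. Define

$$x_i=b_i-a_i,\qquad g=x_{(\tau+1)}-x_{(\tau)},\qquad D=x_{(\tau+1)}-x_{(\tau-1)} .$$

Let $W^*$ be the first $\tau$ workers in $x$-order, and $r^*$ the next one. Workers outside $W^*$ are *outsiders*. Let $x^{-i}$ be the $\tau$-th smallest value among the workers other than $i$. It equals $x_{(\tau+1)}$ for $i\in W^*$ and $x_{(\tau)}$ for outsiders.

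**Lemma 5.** *In a round of level $h$,*

$$-O(\delta_0+d_h)\ \le\ \pi_i-a_i-x^{-i}\ \le\ 24\omega(D)+450\delta_h .$$

**Proof:** Apply Lemma 1 with $z_r=\mu_i$. We have $|\mu_i-x^{-i}|\le\delta_h$ and $\mu_i-\rho_i\le D+2\delta_h$. Now use (1) and (3). ■

Put $u_i=\pi_i-a_i-x_{(\tau+1)}$. For fixed weights $\lambda_i\in[\lambda_0,1]$, the *overpayment* in round $t$ is

$$Y_t=\sum_{i\in\mathrm{crew}(t)}\lambda_i(e^{u_i}-1).$$

Call the profile *tied* if $g\le30\omega(D)$, and in that case set $X=0$. Otherwise let $X$ be the average over a block of

$$X_t=\sum_{i\in W^*}\lambda_i\big(\beta_i(D_i)-\beta_{r^*}(D_i)\big),\qquad D_i=x_{r^*}-\max_{m\in W^*\setminus\{i\}}x_m\in[0,D].$$

By (3), $|X_t|\le24\tau\omega(D)$. The terms containing $\sigma$ cancel in the average. Hence:

**(L)** $X$ is a linear combination of the errors $A_{i,k}-a_i$ with $i\in W^*\cup\{r^*\}$. The coefficients do not depend on the table, and their absolute values sum to at most $4\tau$.

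**Lemma 6.** *The average of $Y_t$ over an $(\ell,j)$-block is at most $X+O((\ell+1)\tau\delta_\ell)$.*

**Proof:** The block average of $\delta_h$ is at most $(\ell+1)\delta_\ell$, so we may lose $O(\tau\delta_h)$ in each round of level $h$. Also, if $u\le u'$ and $|u'|=O(\delta_0)$, then $e^u-1\le u'+O(\varepsilon)$.

*Case 1: the profile is not tied.* If $g\le2250\delta_h$, then $\omega(D)=O(\delta_h)$. Both $Y_t$ and $|X_t|$ are then at most $O(\tau\delta_h)$.

Suppose $g>2250\delta_h$. A hired outsider would satisfy $x_{(\tau)}+g\le x_i\le\pi_i-a_i$. Lemma 5 would then give $g\le\frac45g+450\delta_h$, which is false. So the crew is $W^*$.

Since $g>2\delta_h$, each $i\in W^*$ has $r^*\in O_i$ and $|z_{r^*}-\rho_i-D_i|\le2\delta_h$. Lemma 1, with (1) and (3), gives

$$u_i\le\beta_i(D_i)-\beta_{r^*}(D_i)+O(\delta_h).$$

Thus $Y_t\le X_t+O(\tau\delta_h)$ in every round.

*Case 2: the profile is tied.* By Lemma 5, each term of $Y_t$ is at most $24\omega(D)+O(\delta_h)$. If $D<2d_\ell$, then $\omega(D)\le2\delta_\ell$ and we are done.

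Otherwise let $k\le\ell$ be the least level with $D\ge2d_k$. Then $\omega(D)\le3\delta_k$, so it suffices to find an average saving of $72\tau\delta_k$.

All rounds of level $k$ have the same vector $z$. Let $f,m,r$ be its workers of ranks $\tau-1,\tau,\tau+1$. Then

$$z_r-z_m\le g+2\delta_k\le92\delta_k,\qquad z_r-z_f\ge2d_k-2\delta_k>d_k .$$

Consider a round of level $k$ in which $V$ contains $f$ but neither $m$ nor $r$. Every member of $W\cap V$ lies below $z_r-d_k$, so no swap occurs and $f$ is hired. If $f$ raised $z_f$ to $z_r-d_k$, he would be swapped out. Hence $\theta_f\le z_r-d_k$, and

$$u_f\le-d_k+2\delta_k\le-d_k/2 .$$

His term in $Y_t$ is therefore at most $-\lambda_0d_k/4$. These rounds form at least a fraction $2^{k-H}/32$ of the block. The average saving is at least

$$\lambda_0d_k2^{k-H}/128=\lambda_0\Lambda\delta_k/128>72\tau\delta_k .\qquad\blacksquare$$

**Proof of Theorem 4:** For the mean $\hat q$ of $n$ independent Bernoulli variables with mean $q\le q'$, and $0<\delta\le1$, Bernstein's inequality gives

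$$\Pr\big(|\hat q-q|>\delta q'/2\big)\le2e^{-n\delta^2q'/10}. \tag{4}$$

*Step 1: the pilot.* Let $Q$ be the $(\tau+1)$-th largest quality, so that $Q\le v\le Q/\underline c$. If $Q<40\sqrt{K/B}$, then $R\le vB=O(\sqrt{KB})$.

Otherwise apply (4) with $\delta=1$ and $q'=\max(q_i,Q)$. Except with probability $2B^{-3}$, we have $\hat Q\in[Q/2,2Q]$, and so

$$\lambda_0v\le\kappa\le\underline c\,v/4 .$$

We condition on such a pilot. If no $H\ge1$ exists, then $vB=O(\tau^3K\ln B)$ and we are done.

*Step 2: the estimates.* Put $a_i=\ln\max(q_i,\kappa)$ and $\lambda_i=\min(1,e^{a_i}/v)\ge\lambda_0$. Call $i$ *weak* if $q_i<2\kappa$. In the unshifted profile, weak workers have $x_i>-\ln v+\ln2$, and $x_{(\tau+1)}=-\ln v$.

Let $G$ be the event that $|\hat q_{i,k}-q_i|\le\delta_ke^{a_i}/2$ for all $i,k$. By (4), $\Pr(G^c)\le2B^{-2}$, so $G^c$ contributes $O(1)$ to the regret. On $G$ we have $A_{i,k}=\ln\max(\hat q_{i,k},\kappa)$, and the full table is accurate. By Lemma 2, we may analyze the mechanism using this table.

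If $i$ is not weak, then on $G$

$$A_{i,k}-a_i=(\hat q_{i,k}-q_i)/q_i+O(\varepsilon).$$

The first term has mean zero and absolute value at most $1/\kappa$. Since $n_0\le B$, both $\kappa$ and $\varepsilon$ are at least $1/B$. Hence $|\mathbb E[(A_{i,k}-a_i)\mathbf 1_G]|=O(\varepsilon)$. By (L), whenever $W^*\cup\{r^*\}$ contains no weak worker,

$$|\mathbb E[X\mathbf 1_G]|=O(\tau\varepsilon). \tag{5}$$

*Step 3: the rounds before stage $H$.* Less than $\tau$ money is left at the end. So the regret of a run is at most $v\tau+\sum_tL_t$, where

$$L_t=\sum_{i\in\mathrm{crew}(t)}(vp_i-q_i).$$

Each term is at most $v$. Flat rounds therefore contribute $O(\sqrt{KB}\ln B+vHKn_0)$.

If $i$ is not weak and $p_i\le\min(1,q_ie^u/v)$, then

$$vp_i-q_i\le v\lambda_i(e^u-1). \tag{6}$$

Indeed, the left side is at most $q_i(e^u-1)$, which proves (6) when $q_i\le v$ or $u<0$. In the remaining case the left side is negative.

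Apply Lemmas 5 and 6 to the shifted profile of each block. A shift can only decrease $x_{(\tau+1)}$, so (6) applies with $u=u_i+\eta_i$. By Lemma 5, a weak worker can be hired only if he is the shifted worker and $\ell\le1$. The same condition is necessary for him to belong to $W^*\cup\{r^*\}$.

In shifted blocks with $\ell\le1$, we use the bound $L_t\le v+O(v\tau\delta_0)=O(vd_\ell)$. In the other shifted blocks, $L_t\le v(Y_t+O(d_\ell))$ and (5) holds. Since $n_{\ell+1}d_\ell=O(n_0)$ and $\tau\delta_\ell\le2^{\ell-H}d_\ell$, the expected contribution of these stages is at most

$$O\Big(v\sum_{\ell<H}Kn_{\ell+1}\big(d_\ell+(\ell+1)\tau\delta_\ell\big)\Big)=O(vHKn_0). \tag{7}$$

*Step 4: stage $H$.* From now on, $x,g,D,W^*$ and $X$ refer to the unshifted profile. Let $T$ be the total number of rounds, and $T_0$ the number before stage $H$. Then $T_0$ is fixed by the pilot, and $T\le B/(\underline c\tau)$.

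In this stage $L_t\le vY_t$. An unfinished last block causes an error of $O(vM2^H\tau\delta_0)=O(M)$. By Lemma 6, the stage contributes at most

$$v(T-T_0)X+O(vHB\delta_H+M).$$

For a tied profile, $X=0$. Otherwise we must account for the correlation between $T$ and $X$.

Let $P_t$ be the spending in round $t$, and let $P^*=\sum_{i\in W^*}\min(1,q_i/v)\ge\underline c\tau$. Since $|TP^*-B|\le\tau+\sum_t|P_t-P^*|$ and $|X|\le24\tau\omega(D)$,

$$(T-T_0)X\le\Big(\frac B{P^*}-T_0\Big)X+O\Big(\omega(D)\Big(\tau+\sum_t|P_t-P^*|\Big)\Big). \tag{8}$$

By (5), the first term contributes $O(B\varepsilon)$ in expectation. For the second, we claim that in a round of level $h$ in stage $\ell\le H$,

$$\omega(D)\,|P_t-P^*|=O(d_\ell+\tau\delta_h). \tag{9}$$

If $g\le2\delta_h$, this holds because $\omega(D)<g/30$ and $|P_t-P^*|\le\tau$. Suppose $g>2\delta_h$. Then the first $\tau$ workers in $z$-order include no outsider except possibly the shifted worker. The crew differs from these $\tau$ workers in at most one seat, so it contains at most two outsiders. There are two sources of error.

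- *Outsiders.* The shift increases $D$ by at most $5d_\ell$, and $\omega(5d_\ell)\le3\delta_h$. If an outsider is hired, Lemma 5 therefore gives $g-5d_\ell\le24\omega(D)+O(\delta_h)$. As $g>30\omega(D)$, we get $\omega(D)=O(d_\ell+\delta_h)$. The replaced seats change the spending by at most $2$.
- *Hired members of $W^*$.* By Lemma 5 and $d_\ell\le d_h$, each price is within $O(\delta_0+d_h)$ of $\min(1,q_i/v)$. Moreover, $\omega(D)(\delta_0+d_h)\le\delta_0(\delta_0+d_h)\le2\delta_h$.

This proves (9). Summed over the stages $\ell<H$ as in (7), it gives $O(HKn_0)$. Summed over stage $H$, where $d_H=\Lambda\delta_H$, it gives $O(HB\delta_H+M)$. Each flat round adds $O(\tau)$ to (8), which is within the allowance made for it in Step 3.

*Step 5: the total.* We have bounded the regret by

$$O\big(\sqrt{KB}\ln B+vH(Kn_0+B\delta_H)\big).$$

Here $v=O(\kappa)$, $\kappa\le1$ and $4^H=\Theta\big(\sqrt{\kappa B/(\tau^3K\ln B)}\big)$. Therefore both

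$$vKn_0=O(\tau^2K4^H\ln B)\qquad\text{and}\qquad vB\delta_H=O(\kappa B4^{-H}/\tau)$$

are $O(\sqrt{\tau KB\ln B})$. Since $H=O(\ln B)$, the theorem follows. ■

### 4.5 Lower Bound Analysis

The standard argument of Auer et al. [1] shows that, for fixed $\tau$, the remaining regret is the cost of learning alone.

**Theorem 7.** *If $B\ge K\ge2\tau+2$, every individually rational, budget feasible mechanism has regret $\Omega(\sqrt{KB/\tau})$ on some instance, even if costs are public and steps may be left empty.*

**Proof:** Let all costs be $1$, so that at most $B$ tasks are bought. Form $J=\lfloor K/(\tau+1)\rfloor\ge2$ disjoint groups of $\tau+1$ workers. When all qualities are $1/2$, some group receives at most $B/J$ tasks in expectation.

Raise the qualities in this group to $1/2+\xi$, where $\xi=\frac18\sqrt{J/B}$. The relative entropy of the first law of histories with respect to the second is at most $4\xi^2B/J=1/16$. By Pinsker's inequality, the group now receives at most $B/2+B/4$ tasks in expectation. Since $v=1/2+\xi$, the regret is at least $\xi B/4=\sqrt{JB}/32$. ■

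### 4.6 Truthfulness in Total Utility

In Algorithm 2, a bid can affect the time at which the money runs out. We now give two settings in which this dependence disappears.

Run the mechanism for exactly $T$ rounds, with $B=\tau T$ in its parameters. Wherever it would have stopped early or not started, use flat rounds. Then

$$\mathbb E\sum_{t\le T}\ \sum_{i\in\mathrm{crew}(t)}\Big(v-\frac{q_i}{p_i}\Big)\le O\big(\sqrt{\tau KB}\ln^{3/2}B+\tau^3K\ln B\big). \tag{10}$$

To see this, repeat the proof of Theorem 4 with all $\lambda_i=1$. Each summand is again at most $v$. In place of (6), the bound $p_i\le q_ie^u/v$ gives

$$v-q_i/p_i\le v(1-e^{-u})\le v(e^u-1).$$

Since $T$ is fixed, (5) bounds the expectation of $(T-T_0)X$ directly, and (8) is not needed. This argument does not use the cap on prices. So (10) also holds with $p_i=e^{\pi_i+\eta_i}$, and with $p_i=\infty$ in flat rounds.

**Theorem 8.** *Suppose steps may be left empty. For every $\tau\ge2$, there is a deterministic, individually rational, budget feasible mechanism with regret $O(\sqrt{KB}\ln^2B)$ that, for every realization indexed by worker and step, is truthful at each step and in total utility.*

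**Proof:** We may assume $B\ge CK\ln^2B$. Simulate the fixed-length mechanism with crews of size two, capped prices and $T=\lfloor B/2\rfloor$. Within each stage, merge the rounds that have the same parameters into a *lot*. Merge flat rounds likewise, by crew. This is allowed because no stage uses its own outcomes. There are $O(K\ln^3B)$ lots.

For a lot of $n$ rounds, reserve $\lceil n/\underline c\rceil$ steps for each worker, with all reserved steps $\tau$ apart. A worker hired at price $p_i$ works in the first $\lfloor n/p_i\rfloor\ge n$ of his steps. His first $n$ outcomes serve as those of the simulated rounds.

The reserved steps, the price and the number of tasks offered do not depend on his bid. This gives both forms of truthfulness and individual rationality.

Each lot costs at most $2n$, so the budget is respected. Each hired worker yields at least $nq_i/p_i-1$ expected successes. By (10), the reward is at least

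$$Bv'-O\big(\sqrt{KB}\ln^{3/2}B+K\ln^3B\big),$$

where $v'\ge v$ is the third largest ratio. Finally, $K\ln^3B=O(\sqrt{KB}\ln^2B)$. ■

For the second setting, consider $K$ advertisers and $\tau$ identical slots, all filled in each of $T$ rounds. Advertiser $i$ has an unknown click probability $q_i$ and a fixed value $\gamma_i\in[\underline c,1]$ per click, and bids once. Clicks are indexed by advertiser and round. With known probabilities, the VCG auction earns $\tau T$ times the $(\tau+1)$-th largest $q_i\gamma_i$.

**Theorem 9.** *For $K>\tau\ge2$, there is a deterministic pay-per-click auction that is individually rational and truthful in total utility for every click realization, and whose expected revenue is at least the VCG revenue minus $\tilde O(\tau\sqrt{KT}+\tau^3K)$.*

**Proof:** Given bids $\hat\gamma_i$, run the fixed-length mechanism on $\hat c_i=\underline c/\hat\gamma_i$ with uncapped prices. Charge each displayed advertiser $\underline c/p_i$ per click, which is zero in flat rounds.

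By Lemmas 1 and 2, each round offers him a price per click that does not depend on his own bid. The number of rounds is fixed, so the auction is individually rational and truthful in total utility.

The VCG revenue is $\underline c\,v\tau T$, and a displayed advertiser pays $\underline c\,q_i/p_i$ in conditional expectation. Now apply (10). ■

## 5. CONCLUSION AND FUTURE WORK

Once the deadline forces two workers to be employed together, deterministic truthful learning attains square-root regret. For fixed $\tau$ and $K\ge2\tau+2$, it matches learning with public costs up to logarithmic factors. Our constants are large and have not been optimized.

Three questions remain open:

(a) What is the exact dependence on $\tau$? Our leading upper and lower terms differ by a factor $\tau$.

(b) What regret is possible when empty steps are forbidden and truthfulness is required at single steps, or in total utility under a hard budget? Theorems 4 and 8 do not cover these combinations.

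(c) Does Theorem 9 extend to slots of unequal prominence?
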